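# Linear Lookahead and Quadratic Free Space for Multi-Agent Path Finding with Unassigned Agents on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flow oracle for Multi-Agent Path Finding with unassigned agents (MAPF-UA) moves idle robots aside after reading the complete paths of the $n$ active robots, and it may fail. This article asks how far ahead these paths must be known, and how much free space is needed, for yielding never to fail. On $N\times N$ grids and grid-like warehouse maps, we prove that $O(n)$ steps of lookahead and $O(n^2)$ free vertices suffice for all conflict-free paths, provided that the unassigned agents start outside an explicit set of $O(n^2)$ vertices. Neither bound depends on $N$, the horizon, or the number of unassigned agents. The policy solves one min-cost flow problem per window, never delays an assigned agent, and makes $O(n^2(T+N))$ moves in $T$ steps. On the open grid, the lookahead and the free space are worst-case optimal up to constant factors among deterministic policies. So is the number of moves when $T\ge N$ and only $O(n^2)$ vertices are free. On the open grid, we also remove the condition on the initial placement when the assigned starts are dispersed, as $o(N)$ random starts are with high probability. The results are asymptotic, and the constants are large.

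## I. Introduction

Dense storage and parking systems hold many robots, of which only a few have a task at any time. MAPF-UA [1] models such systems. Assigned agents must reach their targets, while unassigned agents only have to keep out of the way. Heuristic [2] and compilation-based [3] solvers are available for this setting.

Jin et al. [4] separate the two groups. Their flow-oracle conflict-based search (FOCBS) plans the assigned agents and passes the resulting paths to an oracle. The oracle routes the unassigned agents by min-cost flow in a time-expanded network (TEN) [5]. It needs the paths in full, and when it fails, the assigned agents must be replanned. In continuous operation, however, paths are known only a short time ahead. This raises a question about the oracle itself: *how much notice and how much free space do the unassigned agents need so that the assigned agents can drive as if the map were empty?*

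Reactive methods answer this question for one assigned agent. Priority inheritance with backtracking [6] lets the highest-priority agent take any step on a graph whose edges all lie on cycles, even if no vertex is empty. Di Nezza et al. [7] and Agarwal [8] determine how many empty vertices an agent needs to reach its target on a general graph. These guarantees serve one agent at a time and allow the others to be delayed.

Windowed planners bound the lookahead directly. Rolling-horizon collision resolution [9] resolves conflicts only within a window and can become stuck. Veerapaneni et al. [10] make windowed search complete for one-shot instances. Both control every agent, whereas the oracle must accept the assigned paths as given.

The closest results come from pursuit and evasion. An evader that knows the complete paths of $\lfloor N/2\rfloor$ pursuers on an $N\times N$ grid, and chooses its start, can avoid all of them [11], [12]. Without that knowledge, two cops catch an evader of equal speed. Balister et al. [13] use a multiscale strategy to let a faster evader escape many cops. These results concern a single evader. Here the evaders fill almost the entire map, obstruct one another, and are no faster than the assigned agents.

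We borrow the use of a terminal constraint and a terminal cost from model predictive control [14]. Our constraint requires a level set of the potential $\sum_i 1/(1+\text{distance to agent } i)$ to be vacated at the end of each window. The main difficulty is to show that this suffices for the next window, whatever paths it contains. We divide a window into stages of doubling length, each of which creates the vacancies that the next stage needs. The first stage is too short for the two groups to meet, so it needs no preparation.

This article makes three contributions.

1. We give a windowed flow oracle for grid-like maps. With $O(n)$ lookahead and $O(n^2)$ free vertices, it completes every conflict-free set of assigned paths from any placement that avoids the level set. It makes $O(n^2(T+N))$ moves (Theorem 1).
2. For dispersed assigned starts on the open grid, we show that the same free space suffices from every placement. The unassigned agents then leave the optimal service time unchanged (Theorem 2 and Corollary 1).
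3. On the open grid, we prove worst-case lower bounds of $\lfloor n/2\rfloor$ on the lookahead of deterministic policies and $n(n+1)/2$ on the free space. With $O(n^2)$ free vertices, $n^2T/20$ moves can be necessary (Theorems 3–5).

Section II defines the model. Section III presents and analyzes the oracle, Section IV proves the lower bounds, and Section V discusses limitations.

## II. Problem Formulation

**Definition 1 (MAPF-UA [1], [4]).** A graph $G=(V,E)$ holds $n\ge1$ assigned agents and $m\ge1$ unassigned agents on distinct vertices. In each step, every agent waits or moves along an edge. A conflict occurs if two agents share a vertex or cross an edge in opposite directions. The paths of the two groups are called *A-paths* and *U-paths*.

Let $\mathcal A$ be the family of conflict-free A-path sets in which every assigned agent eventually stays at its target. A member of $\mathcal A$ is *completable* if conflict-free U-paths can be added to it, and $\mathcal A_{\rm comp}$ denotes the completable members. The sum of service time (SST) is the sum of the last-arrival times, and the horizon $T$ is their maximum. The sum of moves by unassigned agents (SMU) is counted up to time $T$.

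We write $p_i(t)$ for the position of assigned agent $i$ at time $t$, and $p_i=p_i(0)$. The set $U_t$ consists of the vertices occupied by unassigned agents. The other $|V|-m$ vertices, including those of the assigned agents, are *free*.

**Definition 2 (Lookahead).** A deterministic policy has *lookahead* $w\ge1$ if it chooses the positions of the unassigned agents at time $t+1$ from the instance and the A-paths up to time $t+w$. It cannot alter the A-paths.

**Definition 3 ($\ell$-grid).** The graph $G$ is an *$\ell$-grid of side $N$* if $V$ is partitioned into cells indexed by $\{0,\dots,N-1\}^2$ with the following properties.

- Each cell induces a connected subgraph with between $1$ and $\ell$ vertices.
- Horizontally or vertically adjacent cells are joined by an edge.
- Every edge $uv$ satisfies $d(u,v)\le1$, where $d$ is the maximum-norm distance between cell indices.

The open four-connected grid is a $1$-grid. A warehouse with $N\times N$ crossings, unit-width aisles, and shelves of bounded size is an $\ell$-grid for a constant $\ell$. Each cell consists of a crossing and the aisle segments above it and to its right.

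Throughout, $C$ denotes a constant that depends only on $\ell$ and may change between occurrences. Three further constants are fixed in order: a sufficiently small $\varepsilon\in(0,1)$, a sufficiently large $\kappa\ge2/\varepsilon$, and a sufficiently large integer $K$. Each depends only on $\ell$ and the preceding choices. We put $f=Kn^2$. For a function $\rho$ on $V$, we write $\rho(S)=\sum_{v\in S}\rho(v)$.

**Definition 4 (Crowded set).** The potential and the *crowded set* at time $t$ are
$$
P_t(x)=\sum_{i=1}^n\frac1{1+d(x,p_i(t))},\qquad D_t=\{x\in V:P_t(x)>\varepsilon\}. \tag{1}
$$
A placement $U_t$ is *safe* if $U_t\cap D_t=\emptyset$.

The set $D_t$ contains every $p_i(t)$ and does not depend on future positions.

**Proposition 1 (Size of the crowded set).** For all $x\in V$ and $S\subseteq V$,
$$
\sum_{y\in S}\frac1{1+d(x,y)}\le C\sqrt{|S|}. \tag{2}
$$
Consequently, $|D_t|\le Cn^2/\varepsilon^2\le f$.

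*Proof.* At most $8\ell(1+k)$ vertices lie at distance $k$ from $x$. Vertices closer than $\sqrt{|S|}$ therefore contribute at most $C\sqrt{|S|}$, and the other vertices of $S$ contribute at most $\sqrt{|S|}$. Summing (1) over $D_t$ now gives $\varepsilon|D_t|\le Cn\sqrt{|D_t|}$. ∎

## III. Windowed Flow Oracle

The oracle moves from one safe placement to another in each window. Lemmas 1 and 2 below supply a constant $\Lambda$ and an integer $L$, both depending only on $\ell$. Let $J$ satisfy $\kappa n\le2^J<2\kappa n$. The window length is
$$
W=L(2^{J+1}-1)=O(n).
$$

### A. Window Network

Given a safe placement with $m\le|V|-f$, we add virtual unassigned agents outside $D_0$ until exactly $f$ vertices are free. This is possible by Proposition 1. Through Section III-D, we therefore assume $m=|V|-f$.

The terminal cost measures how far the free vertices are from the assigned agents. For $\mu:V\to\mathbb R$ with $\mu(V)=0$, let $\|\mu\|$ be the least cost of transporting the negative part of $\mu$ onto its positive part, with unit cost $d$. This is the usual transportation seminorm. A *density* is a function $\rho:V\to[0,1]$. For a density of mass $m$, define
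$$
\Phi_t(\rho)=\Big\|1-\rho-Kn\sum_i\mathbf 1_{\{p_i(t)\}}\Big\|.
$$
Thus $\Phi_t(\mathbf 1_{U_t})$ is the least total distance in an allocation of $Kn$ free vertices to each assigned agent.

The network for the window $[t,t+W]$ has the following parts.

- There is a unit-capacity node $(v,t')$ for each time $t'$ in the window and each vertex $v$ not then occupied by an assigned agent. Each node $(v,t)$ with $v\in U_t$ supplies one unit.
- Wait arcs of cost $0$ and move arcs of cost $1$ join consecutive layers. Moves opposite to a move of an assigned agent are omitted.
- Each $v\in V$ has a sink $v^*$ with demand $1$. A zero-cost arc leads from $(v,t+W)$ to $v^*$ exactly when $v\notin D_{t+W}$.
- Each assigned agent $i$ has a node that supplies $Kn$ units, with an arc of cost $\Lambda\,d(v,p_i(t+W))$ to every $v^*$.

An integral flow gives U-paths that end in a safe placement. If two of them swap along an edge, we let both agents wait and exchange their remaining paths. An optimal flow therefore minimizes the number of moves plus $\Lambda\Phi_{t+W}(\mathbf 1_{U_{t+W}})$. The network has $O(n|V|)$ nodes and arcs.

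> **Algorithm 1: Windowed flow oracle**
>
> **Input:** an $\ell$-grid and a safe placement $U_0$ with at least $f$ free vertices.
>
> 1. Add virtual agents outside $D_0$ until exactly $f$ vertices are free.
> 2. For $t=0,W,2W,\dots$:
>    - Read the A-paths on $[t,t+W]$ and build the window network.
>    - Compute an integral min-cost flow and execute its U-paths.

### B. Fractional Plans

All supplies and capacities are integral, so it suffices to exhibit a cheap fractional flow. A *fractional plan* assigns nonnegative weights to paths of a common duration, with total weight at most $1$ on each vertex at each time. It ignores the assigned agents and permits opposite moves. Its cost is the weighted number of moves.

A plan of cost $c$ changes the density by a function of seminorm at most $c$. Plans with matching densities can be concatenated. A plan that starts from $\rho$ can be *thinned* to start from any density $\rho'\le\rho$, by scaling the weights of the paths that start at each vertex.

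We need two routing tools. The first is an instance of the classical method of random paths [15].

**Lemma 1 (Spread-out paths).** For $u,v\in V$, there is a random simple $u$–$v$ path of length at most $\Lambda(1+d(u,v))$ that visits each vertex $x$ with probability at most
$$
\frac C{1+d(x,u)}+\frac C{1+d(x,v)}.
$$

*Proof.* Let $r=d(u,v)$. Take a square of $(r+1)^2$ indices that contains those of $u$ and $v$, and choose an index $z$ uniformly from it. Follow monotone lattice paths that stay within distance $1$ of the segments from $u$ to $z$ and from $z$ to $v$. Lift this route to $G$ through the connected cells and erase loops. The length bound holds with $\Lambda=4\ell$.

Let $k=d(x,u)$. For $k\le3$, the probability bound is trivial. Otherwise, the first lattice path meets the cell of $x$ only if $k\le r$ and $z$ lies within distance $Cr/k$ of the line through the indices of $u$ and $x$. This has probability at most $C/k$. The second lattice path is symmetric. ∎

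A *tile of scale $r$* is the union of the cells in a rectangle of indices whose sides both lie in $[r,2r)$. For every integer $1\le r\le N$, the map can be partitioned into such tiles.

The second tool uses two results of Alon, Chung, and Graham [16]. Call a set of simultaneous swaps along disjoint edges a round. Every permutation of the vertices of a connected $k$-vertex graph can be realized in at most $3k$ rounds. Every permutation of a $p\times q$ grid can be realized in $O(p+q)$ rounds.

**Lemma 2 (Rearranging a tile).** There is an integer $L\ge2$, depending only on $\ell$, with the following property. If $\rho$ and $\rho'$ are densities of equal mass on a tile $Z$ of scale $r$, then some fractional plan inside $Z$ leads from $\rho$ to $\rho'$ in $(L-1)r$ steps at cost at most $Lr(|Z|-\rho(Z))$.

*Proof.* First let $\rho=\mathbf 1_X$ and $\rho'=\mathbf 1_{X'}$. Pair the vertices of $X\setminus X'$ with those of $X'\setminus X$. Each cell meets at most $\ell$ pairs. We can thus split the pairs greedily into $2\ell$ classes such that no two pairs in a class meet the same cell.

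Fix a representative vertex in each cell, and process the classes in turn. A pair within one cell is exchanged inside that cell. For the other pairs, exchange the contents of their vertices with those of the representatives, apply the required permutation to the representatives, and undo the first exchanges. The permutation takes $O(r)$ rounds on the rectangle of indices. Each of these rounds can be simulated by at most $6\ell$ rounds in disjoint unions of two adjacent cells. In total, at most $Cr$ rounds are used.

A swap between an occupied and a vacant vertex is a move, and all other swaps can be omitted. Each round then has at most $|Z|-|X|$ moves. Padding with waits proves the integral case.

For general densities, place half-open intervals of lengths $\rho(v)$ consecutively from $0$. Choose $\xi$ uniformly in $[0,1)$, and let $X$ consist of the vertices whose intervals meet $\xi+\mathbb Z$. Define $X'$ from $\rho'$ with the same $\xi$. Then $|X|=|X'|$, $\mathbb E\mathbf 1_X=\rho$, and $\mathbb E\mathbf 1_{X'}=\rho'$. Averaging the integral plans completes the proof. ∎

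### C. Stages of Doubling Length

Consider the window $[0,W]$ with a safe placement $U=U_0$. Partition $V\setminus U$ optimally into sets $H_1,\dots,H_n$ of size $Kn$, so that
$$
\Phi_0(\mathbf 1_U)=\sum_i d_i,\qquad d_i=\sum_{z\in H_i}d(z,p_i).
$$
The set $H_i$ serves as the reservoir of vacancies for agent $i$.

Put $r_j=2^j$ and $t_j=L(r_j-1)$. For $0\le j\le J$, stage $j$ runs from $t_j$ to $t_{j+1}$ and has $Lr_j$ steps. Note that $t_{J+1}=W$. Define
$$
B_{ij}=\{x:d(x,p_i)\le8Lr_j\}.
$$
For $j<J$, let $I_j=\{i:B_{ij}\cap U\ne\emptyset\}$, and let $I_J=\{1,\dots,n\}$. For $j<J$, only agents in $I_j$ can meet an unassigned agent by the end of stage $j+1$. Stage $j$ will create the following slack around these agents:
$$
\sigma_{ij}=\begin{cases}(4L/r_j)\,\mathbf 1_{B_{ij}}&\text{if }i\in I_j,\\0&\text{otherwise,}\end{cases}
\qquad \sigma_j=\sum_i\sigma_{ij}.
$$

The next lemma draws on the safety of $U$. Its nearest-point argument is the usual proof of the weak maximum principle for Riesz potentials [17].

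**Lemma 3 (The slack is sparse).** For all $0\le j\le J$ and $x\in V$,
$$
\sigma_j(x)\le C\varepsilon,\qquad \sum_y\frac{\sigma_j(y)}{1+d(x,y)}\le C\varepsilon r_j. \tag{3}
$$

*Proof.* We first show that
$$
\sum_{i\in I_j}\frac1{r_j+d(x,p_i)}\le9L\varepsilon. \tag{4}
$$
For $j=J$, the sum is at most $n/r_J\le\varepsilon$. For $j<J$ and $I_j\neq\emptyset$, choose $k\in I_j$ with $p_k$ nearest to $x$, and choose $u\in U\cap B_{kj}$. Every $i\in I_j$ satisfies
$$
1+d(u,p_i)\le1+8Lr_j+2d(x,p_i)\le9L\big(r_j+d(x,p_i)\big).
$$
The sum is therefore at most $9LP_0(u)$, and $P_0(u)\le\varepsilon$ because $U$ is safe.

Since $\sigma_{ij}(x)\le C/(r_j+d(x,p_i))$, the first bound in (3) follows from (4). The second follows from (4) and
$$
\sum_{y\in B_{ij}}\frac1{1+d(x,y)}\le\frac{Cr_j^2}{r_j+d(x,p_i)}.
$$
This inequality holds by (2) if $d(x,p_i)\le16Lr_j$. Otherwise, it holds because $d(x,y)\ge d(x,p_i)/2$ on $B_{ij}$. ∎

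We choose $\varepsilon$ so that $\sigma_j\le1/4$. In particular, $I_0=\emptyset$, since $4L/r_0>1/4$.

The slack is paid for by filling the reservoirs. Let
$$
\theta_{ij}=\frac{\sigma_{ij}(V)}{Kn}\le\frac{Cr_j}{Kn},\qquad
\theta_i=\sum_{j=0}^J\theta_{ij}\le\frac{C\kappa}K\le\frac12 .
$$
For $0\le j\le J+1$, define the *nominal density*
$$
\rho_j=\mathbf 1_U+\sum_i\Big(\frac12+\sum_{k<j}\theta_{ik}\Big)\mathbf 1_{H_i}.
$$
It lies between $1/2$ and $1$ everywhere. The extra mass in the reservoirs lets flow pass through every vertex, and it will be removed by thinning.

**Lemma 4 (Creating the slack).** Some fractional plan leads from $\rho_j$ to $\rho_{j+1}-\sigma_j$ in $r_j$ steps at cost at most $\Lambda\sum_i\theta_{ij}d_i+Cfr_j$.

*Proof.* For every $i$, $y\in B_{ij}$, and $z\in H_i$, send the amount $\sigma_{ij}(y)/(Kn)$ from $y$ to $z$, distributed according to Lemma 1. This static flow removes $\sigma_j$ and adds $\rho_{j+1}-\rho_j$. By (2) and (3), the total amount leaving any vertex is at most
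$$
C\varepsilon r_j+\frac{Cr_j}{Kn}\sqrt f=C\big(\varepsilon+K^{-1/2}\big)r_j\le\frac{r_j}4 .
$$

In each of $r_j$ steps, move a $1/r_j$ share of the static flow across every directed edge, and let the remaining mass wait. The density interpolates linearly between $\rho_j$ and $\rho_{j+1}-\sigma_j$, so it stays in $[1/4,1]$. Each vertex thus holds the mass that it must send, and no capacity is exceeded.

The cost bound follows from $d(y,z)\le8Lr_j+d(p_i,z)$ and the length bound in Lemma 1. ∎

A path *touches* agent $i$ in stage $j$ if it is at $p_i(t-1)$ or $p_i(t)$ at some time $t$ with $t_j<t\le t_{j+1}$. A path from $U$ that never touches agent $i$ has no vertex or edge conflict with it. Put $I_{-1}=\emptyset$.

**Lemma 5 (Backward construction).** There are fractional plans $F_0,\dots,F_J$, one for each stage, such that $F_j$ starts from $\rho_j$ and ends in a density at most $\rho_{j+1}-\delta_{j+1}$. Here

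- $\delta_{J+1}=\rho_{J+1}\mathbf 1_{D_W}$, and
- for $j\le J$, $\delta_j$ is the starting density of the paths of $F_j$ that touch an agent in $I_{j-1}$.

Each $F_j$ consists of the plan of Lemma 4 followed by a plan of cost at most $fLr_j$.

*Proof.* We construct $F_j$ for $j=J,J-1,\dots,0$. At step $j$, the function $\delta_{j+1}$ is already defined and satisfies $0\le\delta_{j+1}\le\rho_{j+1}$. Since $\ell N^2\ge Kn^2$ and $K$ is large, we have $r_j\le N$. Partition the map into tiles of scale $r_j$. We claim that each tile $Z$ satisfies
$$
\delta_{j+1}(Z)\le\sigma_j(Z). \tag{5}
$$
Let $k$ be the number of agents $i\in I_j$ with $Z\subseteq B_{ij}$. Since $|Z|\ge r_j^2$, we have $\sigma_j(Z)\ge4Lr_jk$.

Suppose that $j<J$. Stage $j+1$ has $2Lr_j$ steps, so the paths of $F_{j+1}$ that touch a given agent $i$ have total weight at most $4Lr_j$. This stage ends before time $4Lr_j$. Any such path therefore starts within distance $6Lr_j$ of $p_i$. If it starts in $Z$, then $Z\subseteq B_{ij}$, because $Z$ has diameter less than $2r_j$. Hence $\delta_{j+1}(Z)\le4Lr_jk$.

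Suppose that $j=J$, and let $S=D_W\cap Z$. An agent with $Z\not\subseteq B_{iJ}$ is at distance more than $8Lr_J-2r_J-W\ge r_J$ from every vertex of $Z$ at time $W$. Such agents together contribute at most $n/r_J\le\varepsilon/2$ to $P_W$ on $Z$. Applying (2) to the other $k$ agents gives $\varepsilon|S|/2\le Ck\sqrt{|S|}$. Thus
$$
\delta_{J+1}(Z)\le|S|\le Ckn/\varepsilon^2\le4Lr_Jk,
$$
where the last inequality holds because $r_J\ge\kappa n$ and $\kappa$ is large. This proves (5).

Now run the plan of Lemma 4. By (5), we can scale $\rho_{j+1}-\delta_{j+1}$ down on each tile until it has the same mass there as $\rho_{j+1}-\sigma_j$. Lemma 2, applied to all tiles in parallel, reaches this scaled density in the remaining $(L-1)r_j$ steps. Its cost is at most $Lr_j(|V|-\rho_j(V))\le fLr_j$. ∎

### D. Theoretical Analysis

**Proposition 2 (One window).** Let $U_0$ be safe, with exactly $f$ free vertices. For all conflict-free A-paths on $[0,W]$, the window network has a flow of cost at most $\Lambda\Phi_0(\mathbf 1_{U_0})+CfW$.

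*Proof.* We build a fractional plan $F$ from $\mathbf 1_U$ whose density at time $t_j$ is at most $\rho_j-\delta_j$. This holds for $j=0$, because $\delta_0=0$. In stage $j$, delete from $F_j$ the paths that touch an agent in $I_{j-1}$. The remaining plan starts from $\rho_j-\delta_j$. Thin it to the current density of $F$ and append it. Lemma 5 gives the required bound at time $t_{j+1}$. In particular, the final density $\rho$ of $F$ vanishes on $D_W$.

Every path of $F$ starts in $U$. If one touches agent $i$ in stage $j$, then $d(p_i,U)\le2t_{j+1}<4Lr_j$. For $j\ge1$, this means that $i\in I_{j-1}$, and such paths were deleted. For $j=0$, it contradicts $I_0=\emptyset$. Hence $F$ uses only nodes and arcs of the window network. Together with an optimal transport from the assigned-agent nodes to $1-\rho$, it gives a flow of cost $\operatorname{cost}(F)+\Lambda\Phi_W(\rho)$.

By Lemmas 4 and 5,
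$$
\operatorname{cost}(F)\le\Lambda\sum_i\theta_id_i+CfW. \tag{6}
$$

It remains to bound $\Phi_W(\rho)$. The part of $F_j$ that $F$ does not use has weight $\rho_j(V)-m\le f$, and hence cost at most $fLr_j$. The rearrangement within tiles also costs at most $fLr_j$. The change in the density of $F$ during stage $j$ therefore differs from $\rho_{j+1}-\sigma_j-\rho_j$ by a function of seminorm at most $2fLr_j$. Summing over the stages gives
$$
1-\rho=\sum_i\Big[(1-\theta_i)\mathbf 1_{H_i}+\sum_j\sigma_{ij}\Big]+e,\qquad\|e\|\le2fW.
$$
The $i$th bracket has mass $Kn$. Transporting it to $p_i$ costs at most $(1-\theta_i)d_i+8Lr_JKn$. Transporting it on to $p_i(W)$ costs at most $WKn$. Since $Lr_J\le W$,
$$
\Phi_W(\rho)\le\sum_i(1-\theta_i)d_i+11fW. \tag{7}
$$
Adding $\Lambda$ times (7) to (6) proves the proposition. ∎

**Theorem 1 (Yielding with linear lookahead).** Fix $\ell$. Let $G$ be an $\ell$-grid of side $N$, let $m\le|V|-Kn^2$, and let $U_0$ be safe. Then Algorithm 1 completes every conflict-free A-path set. It has lookahead $O(n)$, runs in polynomial time per window, and achieves
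$$
\mathrm{SMU}=O\big(n^2(T+N)\big).
$$
In particular, $\mathcal A_{\rm comp}=\mathcal A$.

*Proof.* By Proposition 2 and flow integrality, a window that starts from a safe placement has an integral solution. This solution ends in a safe placement, so by induction no window fails. The lookahead is $W=O(n)$.

Let $c_t$ be the number of moves in the window that starts at time $t$. Proposition 2 gives
$$
c_t+\Lambda\Phi_{t+W}(\mathbf 1_{U_{t+W}})\le\Lambda\Phi_t(\mathbf 1_{U_t})+CfW.
$$
Sum this over the first $\lceil T/W\rceil$ windows. Since $\Phi_0(\mathbf 1_{U_0})\le fN$ and $W\le2LN$, the total number of moves is at most $Cf(T+N)$. Removing the virtual agents creates no conflicts or moves. ∎

### E. Arbitrary Placements for Dispersed Starts

An instance may place unassigned agents next to the assigned ones, so $U_0$ need not be safe. On the open grid, this can be repaired in a constant number of steps if the assigned agents start far apart.

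**Definition 5 (Dispersed starts).** The assigned starts are *$\gamma$-dispersed* if each $p_i$ lies at distance at least $1/\gamma$ from the border and satisfies
$$
\sum_{k\ne i}\frac1{1+d(p_i,p_k)}\le\gamma.
$$

For a set $X$ that contains no assigned agent at time $t$, let $\Gamma_t(X)$ be the set of vertices reachable from $X$ in the next step without a conflict with the A-paths. As in [11], [12], we count the growth of reachable sets.

**Lemma 6 (Growth around isolated agents).** On the open grid, suppose that the $5\times5$ blocks centered at the vertices $p_i(t)$ are disjoint and lie inside the grid. For every such $X$, there is a set $X^+\supseteq X$ with $|X^+|\le|X|+n$ such that
$$
|\Gamma_t(X)|-|X|\ge e(X^+)/100,
$$
where $e(X^+)$ is the number of edges leaving $X^+$.

*Proof.* Consider a block $B$ with center $u=p_i(t)$. Put $v=p_i(t+1)$ and $Y=X\cap B$. Call the block *empty* if $Y=\emptyset$, *full* if $Y=B-u$, and *mixed* otherwise. In a full block, all of $B-v$ is reachable, which gives $|Y|$ vertices.

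In a mixed block, at least $|Y|+1$ vertices are reachable. To see this, let $Y'$ be the set of neighbors of $Y$ in $(B-u)\setminus Y$. The graph $B-u$ is 2-connected, so $Y'\ne\emptyset$. Every vertex of $(Y\cup Y')-v$ is reachable, which suffices if $v=u$. If $v\ne u$ and $Y$ contains a neighbor of $u$ other than $v$, then $u$ is also reachable. In the remaining case, at least three vertices of $B-u$ lie outside $Y$, and 2-connectivity gives $|Y'|\ge2$.

Call a vertex $y\notin X$ *exposed* if it has a neighbor in $X$ and lies in no full or mixed block. It then lies outside all blocks or on the rim of an empty block, so it is reachable. Vertices of $X$ outside the blocks are reachable by waiting. Thus $|\Gamma_t(X)|-|X|$ is at least the number of mixed blocks plus the number of exposed vertices.

Let $X^+$ consist of $X$ and the centers of the full blocks. Every edge leaving $X^+$ meets a mixed block or an exposed vertex, and each of these meets at most $100$ edges. ∎

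**Theorem 2 (Arbitrary placements).** There is an absolute constant $\gamma>0$ with the following property. On the open $N\times N$ grid, let the assigned starts be $\gamma$-dispersed and let $m\le N^2-Kn^2$. From every initial placement, a policy with lookahead $O(n)$ and polynomial time per window completes every conflict-free A-path set.

*Proof.* Let $\tau\ge2/\varepsilon$ be a large constant integer, and put $\gamma=1/(20\tau)$. We show that a safe placement can be reached at time $\tau$. One maximum-flow computation then finds suitable U-paths, and Theorem 1 applies afterward.

The hypothesis of Lemma 6 holds up to time $\tau$. Moreover, take any points $x_i$ with $d(x_i,p_i)\le3\tau$, for any subset of the agents. They satisfy $1+d(x_i,x_k)\ge(1+d(p_i,p_k))/2$. If $x_i$ is the one nearest to a vertex $x$, then $d(x,x_k)\ge d(x_i,x_k)/2$, and hence
$$
\sum_{k\ne i}\frac1{1+d(x,x_k)}\le4\gamma\le\frac\varepsilon2. \tag{8}
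$$
In particular, $D_\tau$ is covered by the balls $Q_i$ of radius $2/\varepsilon$ around the vertices $p_i(\tau)$. Each ball has at most $M=(4/\varepsilon+1)^2$ vertices.

Suppose that no safe placement can be reached at time $\tau$. By Menger's theorem, some set of fewer than $m$ TEN nodes separates $U_0$ in layer $0$ from $V\setminus D_\tau$ in layer $\tau$. Delete these nodes, and let $X_t$ be the set of vertices still reachable at time $t$. Put $g_t=|\Gamma_t(X_t)|-|X_t|$, which is nonnegative by Lemma 6. Let $I=\{i:X_\tau\cap Q_i\ne\emptyset\}$. Since fewer than $m$ nodes were deleted and $X_\tau\subseteq D_\tau$,
$$
\sum_{t<\tau}g_t<|X_\tau|\le M|I|. \tag{9}
$$

Fix $t<\tau$. By (9), $|X_t|\le m+Mn$. Since $K\ge M+2$, at least $n^2$ vertices lie outside $X_t^+$. For each $i\in I$, tracing a path back from $X_\tau\cap Q_i$ gives a vertex $x_i\in X_t$ within distance $3\tau$ of $p_i$.

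Using Lemma 1, send one unit from each $x_i$, split equally among $n^2$ fixed vertices outside $X_t^+$. By (8) and (2), each vertex carries at most
$$
C(1+4\gamma)+C\,\frac n{n^2}\sqrt{n^2}\le C,
$$
where the final constant does not depend on $\tau$. All $|I|$ units leave $X_t^+$, so $e(X_t^+)\ge|I|/C$. Lemma 6 now gives $g_t\ge|I|/C$ for every $t<\tau$. This contradicts (9) once $\tau\ge CM$. ∎

**Corollary 1 (Random starts).** Choose $n=o(N)$ distinct assigned starts uniformly on the open $N\times N$ grid. With probability tending to $1$, we have $\mathcal A_{\rm comp}=\mathcal A$ for all targets and all placements of at most $N^2-Kn^2$ unassigned agents. If $\mathcal A\ne\emptyset$, the optimal SST then equals that of the assigned agents alone, and FOCBS calls its oracle exactly once.

*Proof.* By Theorem 2, it suffices to show that the starts are $\gamma$-dispersed with high probability. Dispersed starts are distinct, so we may sample them independently. The border condition fails with probability $O(n/N)$.

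Given $p_i$, the variables $Z_k=1/(1+d(p_i,p_k))$ for $k\neq i$ are independent, and
$$
\mathbb EZ_k=O(1/N),\qquad \mathbb EZ_k^2=O(\log N/N^2),\qquad \mathbb EZ_k^4=O(1/N^2).
$$
Their sum has mean $o(1)$ and fourth central moment $O(n/N^2+n^2\log^2N/N^4)=o(1/n)$. Markov's inequality and a union bound over $i$ finish the proof. ∎

Jin et al. report a mean of 1.000 oracle calls on their empty map, at densities up to 0.95 [4, Table III]. Corollary 1 is an asymptotic counterpart of this observation, although its constants are too large to cover that map.

## IV. Lower Bounds

All constructions use the open grid $\{0,\dots,N-1\}^2$, where $(x,y)$ lies in column $x$ and row $y$. They apply to every initial placement of the unassigned agents.

### A. Lookahead

A diagonal wall advances whether it moves right or up. It can therefore follow an agent sideways without slowing down, even if it sees that agent with a delay. To *clamp* a number to an interval is to replace it by the nearest point of the interval.

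**Theorem 3 (Linear lookahead is necessary).** For $4\le n\le N$, there are assigned starts and targets with the following property. For every placement of $m\ge1$ unassigned agents, every deterministic policy with lookahead $w<\lfloor n/2\rfloor$ fails on some member of $\mathcal A$.

*Proof.* Let $k=\lfloor n/2\rfloor$. Divide the assigned agents into groups $i=0,\dots,k-1$ of sizes $c_i\in\{2,3\}$. Let $\beta_t\in[0,N-k]$ be a sequence with $\beta_0=0$ and increments in $\{0,1\}$. At time $t$, group $i$ occupies consecutive vertices in row $\beta_t+i$. Its rightmost member is in column $t-\beta_t-i$, clamped to $[c_i-1,N-1]$.

When $\beta_t$ increases, all groups move up. Otherwise, each group moves right or waits. These A-paths are therefore conflict-free. At time $t$, they occupy every vertex $(x,y)$ with
$$
x+y\in\{t-1,t\},\qquad \beta_t\le y\le\beta_t+k-1. \tag{10}
$$
Any finite prefix can be extended until $\beta_t=N-k$ and all groups rest at the right border. These final positions are the targets.

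Follow one unassigned agent, with positions $(x_t,y_t)$, and put
$$
b_t=\min\big\{t,\ \lfloor(t-x_t+y_t)/2\rfloor\big\}.
$$
Then $b_0\le0$, and the increments of $b_t$ lie in $\{0,1\}$. Set $\beta_t=0$ for $t\le w$, and let $\beta_{t+w}$ be $b_t$ clamped to $[0,N-k]$. This is well defined, because $(x_t,y_t)$ depends on the A-paths only up to time $t+w-1$.

Let $t$ be the first time with $x_t+y_t\le t$. Such a time exists because $x+y\le2N-2$ on the grid. By minimality, $x_t+y_t\in\{t-1,t\}$, and hence $b_t=y_t$. If $t\le w$, then $y_t\le w\le k-1$. If $t>w$, then $b_{t-w}\le y_t\le b_{t-w}+k-1$. Since $0\le y_t\le N-1$, the agent satisfies (10) in both cases, and a conflict occurs. ∎

If the placement is safe and $m\le N^2-Kn^2$, Theorem 1 completes all of these A-path sets. The failure is then caused by the short lookahead alone.

### B. Free Space

**Theorem 4 (Quadratic free space is necessary).** For $n\le N$, some conflict-free A-path set has no completion from any placement with fewer than $n(n+1)/2$ free vertices.

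*Proof.* For $0\le i,t\le n-1$, place agent $i$ at $(n-1-\max\{i,t\},\,i)$ at time $t$. The agents use different rows, so they do not conflict. They enclose the shrinking region
$$
S_t=\{(x,y):x+y<n-1,\ x<n-1-t\}.
$$
Suppose that an unassigned agent in $S_t$ at time $t$ is at $(x,y)\notin S_{t+1}$ one step later. There are three cases.

- If $x=n-1-t$, then it moved right in a row $y\le t$ and swapped with agent $y$.
- If $x=n-2-t$, then $y\le t+1$, and agent $y$ occupies $(x,y)$.
- Otherwise, $x+y=n-1$ and $y>t+1$, and again agent $y$ occupies $(x,y)$.

An unassigned agent therefore cannot leave the region. Since $S_{n-1}=\emptyset$, none can start in $S_0$. The set $S_0$ and the assigned starts together contain $n(n+1)/2$ vertices. ∎

### C. Movement

**Theorem 5 (Quadratic movement per step is necessary).** Let $k\ge1$ be an integer with $N^2-m\le kn^2$ and $\lambda=(4k+1)n<N$. For every odd multiple $T$ of $\lambda$, there is a conflict-free A-path set of horizon $T$ all of whose completions have $\mathrm{SMU}\ge n^2T/20$.

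*Proof.* The assigned agents form a vertical wall in rows $0,\dots,n-1$. The wall starts in column $0$ and sweeps back and forth between columns $0$ and $\lambda$.

At the start of a rightward sweep, consider the rectangle formed by rows $0,\dots,\lceil n/2\rceil-1$ and columns $1,\dots,4kn$. It has at least $2kn^2$ vertices, so it holds at least $kn^2$ unassigned agents. If one of them makes fewer than $n/2$ moves during the sweep, it stays in the rows of the wall and to the left of column $\lambda$. The wall must then pass it, which causes a conflict.

Each rightward sweep thus requires at least $kn^3/2$ moves. There are at least $T/(2\lambda)\ge T/(10kn)$ such sweeps. ∎

## V. Conclusion

This article determined, up to constant factors, what unassigned agents on an open grid need in order to yield to arbitrary conflict-free paths of $n$ assigned agents. From a safe placement, $\Theta(n)$ steps of lookahead and $\Theta(n^2)$ free vertices are necessary and sufficient for a deterministic policy. With this much free space, the worst-case movement over long horizons is $\Theta(n^2)$ per step. The upper bounds extend to grid-like warehouse maps and are attained by adding a terminal constraint and a terminal cost to the flow oracle.

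Several limitations remain. The constants are far from practical, and we have not tested smaller values experimentally. The SMU bound is a worst-case guarantee, so the policy may move far more than the minimum for the given A-paths. The lower bounds and the result for arbitrary placements are proved only for the open grid. Finally, the proof relies on the growth and routing properties of two-dimensional maps, and the lookahead needed on general graphs remains open.
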